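\documentclass{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{coro}[thm]{Corollary}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Bounds on Divide-and-Conquer Anchoring for Minimum Conical Hull Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide-and-conquer anchoring (DCA) finds the $k$ anchors of a conical hull by solving the problem on low-dimensional projections in parallel. Its classical, quantum and quantum-inspired versions use $\mathcal O(k\log k)$ projections, a number justified only when every anchor has a large solid angle. We determine how many projections are needed when the anchors have condition number $\kappa$ and the projections may be chosen arbitrarily over $r$ adaptive rounds. For one-dimensional projections and fixed $\kappa>1$ and $r$, the optimal number per round is $k^{\kappa^{2/r}+o(1)}$. For every $\kappa$, and every $r$ up to a constant fraction of $k$, it is $\binom{k/r+\kappa^{2/r}}{k/r}^{\Theta(1)}$ up to factors polynomial in $k$. Higher-dimensional projections obey the same law until the dimension reaches the order of $\kappa^{2/r}\log(1+k/(r\kappa^{2/r}))$, where $\mathcal O(k\log k)$ projections become sufficient. The general lower bound also holds with length-square sampling access to the data, and with subproblems solved in quantum superposition.
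\end{abstract}

\section{Introduction}

Separable matrix factorization and many latent variable models reduce to finding a few data points, the anchors, whose conical hull contains a dataset \cite{ZBG}. The divide-and-conquer anchoring scheme (DCA) \cite{ZBT,ZBG} projects the data onto $p$ subspaces of small dimension $d$, finds the extreme points of each projection, and combines the answers. Its attraction is that all $p$ subproblems can be solved at once.

Du, Hsieh, Liu and Tao \cite{DHLT} take $d=1$ and use length-square sampling to solve each subproblem in polylogarithmic time, under assumptions on the size and separation of the projected entries. Their total runtime, like those of the related algorithms in \cite{DLLDT,CLSYZ}, rests on the choice $p=\mathcal O(k\log k)$. That choice is valid when a random projection exposes each anchor with probability $\Omega(1/k)$. Since these algorithms already pay polynomial factors in a condition number, one might hope that good conditioning gives such a guarantee. Failing that, one might hope to recover it by using better projections, a larger $d$, or a few rounds of adaptivity.

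In this paper, we determine what these changes can achieve. We grant the algorithm an exact subproblem solver and count its calls. Let the anchors have condition number $\kappa$, and let there be $r$ rounds. For $d=1$ and fixed $\kappa>1$ and $r$, the optimal number of subproblems per round is
\[
k^{\kappa^{2/r}+o(1)}.
\]
Thus condition number $2$ already forces $k^{4-o(1)}$ projections in one round, however they are chosen. For general parameters, put $N=k/r$ and $a=\kappa^{2/r}$. There is a threshold at $d=\Theta(a\log(1+N/a))$. Below it, the optimal number is $\binom{N+a}{N}^{\Theta(1)}$ up to factors polynomial in $k$. Above it, $\mathcal O(k\log k)$ subproblems per round suffice.

The lower bounds have two ingredients. The first is a simplex with $r+1$ levels of anchors, in which each level hides all smaller levels from almost every projection. The second is needed for the exact exponent. Near the optimal number of projections, the algorithm finds many anchors ahead of schedule, and this changes the distribution of those that remain. We control that distribution with Ehrhard's inequality.

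\textbf{Related Work.} Our results compare with earlier studies as follows.
\begin{enumerate}
\item The analyses in \cite{ZBG,DS} bound the number of random projections in terms of the smallest solid angle of a normal cone. The study \cite{DS} also gives a lower bound on this angle that is exponentially small in $k$. The closest result is the random separating hyperplane theorem of Bhattacharyya, Kannan and Kumar \cite{BKK}. It shows that $k^{\mathrm{poly}(1/\delta)}$ nonadaptive random directions approximate a $k$-vertex polytope to relative error $\delta$. Their lower bounds concern random directions or inexact oracles. Ours allow an exact solver and arbitrary adaptive projections.
\item Vertex component analysis (VCA) \cite{VCA} finds one anchor per round by drawing a direction orthogonal to the known anchors. Our algorithm is a batched form of VCA, and the new part is its analysis. The results give the trade-off between one-round DCA and $k$-round VCA.
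\item Revealing a randomly rotated instance one layer at a time is a standard idea in parallel optimization \cite{Nem}. Its quantum form \cite{GKNS} uses the hybrid argument of \cite{BBBV}. That a Gaussian polytope contains a large ball goes back to \cite{Glu}, and deriving such inclusions from the $\varepsilon$-net theorem is also known \cite{Nas}. Our upper bounds start, in the spirit of \cite{BKK}, by splitting a Gaussian vector along a separating direction.
\end{enumerate}

Section~\ref{sec:setup} defines the model. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:upper} gives the matching algorithm and the consequences. Section~\ref{sec:concl} concludes. The theorems are proved in the supplementary material.

\section{Problem Setup}\label{sec:setup}

\subsection{Notations}
We write $[k]=\{1,\dots,k\}$, $e_i$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The standard Gaussian measure is $\gamma$, its one-dimensional distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. For $x,y>0$, define
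\[
D(x,y)=y\ln(1+x/y),\qquad E(x,y)=D(x,y)+D(y,x).
\]
Both functions are increasing in each argument and homogeneous of degree one. Moreover,
\begin{equation}\label{eq:DE}
\min\{x,y\}\ln2\le D(x,y)\le x,\qquad E(x,y)\le\tfrac52D(x,y)\ \text{ if }y\le x.
\end{equation}
For positive integers, $E(x,y)=\Theta(\ln\binom{x+y}{x})$. Throughout, $k\ge2$, $\kappa\ge1$, $1\le r\le k$, and
\[
N=k/r,\qquad a=\kappa^{2/r},\qquad D=D(N,a),\qquad E=E(N,a).
\]

\subsection{Minimum conical hull problem}
The general problem asks for the fewest rows of $Y$ whose cone contains the rows of $X$. We study the noiseless case $Y=X$. Our lower bounds therefore apply to the general problem, while our upper bounds concern this case only.

\begin{defi}[Instances]
A $(k,\kappa)$-instance is a nonnegative matrix $X\in\R^{n\times m}$ whose rows sum to one, with the following properties. It has $k$ linearly independent rows $w_1,\dots,w_k$, the anchors, of which every row is a convex combination. The ratio of the largest to the smallest value of $\|\sum_iy_iw_i\|$ over unit vectors $y\perp\mathbf 1$ is at most $\kappa$.
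\end{defi}

This ratio is the condition number of the centered anchors. It is at most the ordinary condition number of the anchor matrix. It differs from the condition number of $X$, which we bound separately in Theorem~\ref{thm:general}.

\subsection{Divide-and-conquer schemes with several rounds}
A subproblem of dimension $d$ is given by a matrix $B\in\R^{m\times d}$. For each vertex of $\conv\{B^\top x: x\text{ is a row of }X\}$, the solver returns one row mapped to that vertex, together with its index. For $d=1$ it returns a maximizer and a minimizer of a linear function, which covers the selection rules of \cite{ZBT,DLLDT,DHLT} when $Y=X$. For larger $d$, the answer includes a generator of every extreme ray of the projected cone whenever that cone is pointed. Our upper bounds allow any tie-breaking rule. Our lower bounds use the rule that returns the smallest index.

\begin{defi}[Schemes]
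An $(r,p,d)$-scheme runs for $r$ rounds and submits at most $p$ subproblems of dimension $d$ in each. They may depend arbitrarily on random bits and on the answers from earlier rounds. The scheme then outputs $k$ indices, and succeeds if these rows are the anchors. We denote by $p^*(k,\kappa,r,d)$ the least $p$ for which some scheme succeeds with probability at least $2/3$ on every $(k,\kappa)$-instance.
\end{defi}

We also consider two stronger models. A scheme with \emph{sampling operations} may, between rounds, adaptively use the operations of \cite[Definition 3]{DHLT}. These read an entry, a row norm or $\|X\|_F$, or draw a length-square sample of a row index or of a position within a given row. A \emph{quantum scheme} applies the solver coherently to $p$ registers in each round. Here $B$ ranges over any fixed finite set, and answers use any fixed finite encoding.

\section{Main Lower Bounds}\label{sec:lower}

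In both constructions, the anchors form $r+1$ levels of about $k/(r+1)$ randomly oriented points. Consecutive levels differ in scale by a factor of about $\sqrt a$. A scheme can project away the anchors it knows, but the largest unknown level still hides the smaller ones. It therefore gains about one level per round and misses the last.

\subsection{A bound for all parameters}

\begin{thm}\label{thm:general}
There is an absolute constant $c>0$ such that, whenever $1\le d\le cD$,
\[
p^*(k,\kappa,r,d)>\frac{e^{cE}}{64k^3}.
\]
For every multiple $n\ge10k$ of $k$, the bound holds on $n\times k$ instances with $\|X\|_F/\sigma_{\min}(X)\le4k^2\kappa$. It also holds for schemes that use at most $n/(2k)-1$ sampling operations, and for quantum schemes.
\end{thm}

\textbf{Remark.} Take $r=1$, $\kappa=\sqrt k$ and $n=k2^k$. The rank is $\mathcal O(\log n)$ and the condition number of $X$ is polylogarithmic. Nevertheless, a scheme needs $n^{\Omega(1)}$ subproblems or sampling operations, even when $d$ is a small constant fraction of $k$. So separability, low rank and good conditioning do not by themselves give the polylogarithmic runtime of \cite{DHLT}. This does not contradict the post-selection theorem of \cite{DHLT}, which concerns a single subproblem under further assumptions.

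\subsection{The exact exponent for one-dimensional subproblems}
Theorem~\ref{thm:general} says little when $p^*$ is a small polynomial. The next theorem covers that range for $d=1$, the dimension used in \cite{DHLT}.

\begin{thm}\label{thm:sharp}
Let $k\to\infty$, with $\kappa>1$ and $ra=k^{o(1)}$. Then $p^*(k,\kappa,r,1)\ge k^{(1-o(1))a}$.
\end{thm}

\section{Tightness of the Bounds}\label{sec:upper}

\subsection{The implementation of a matching algorithm}
The algorithm keeps a set $S_t$ of known anchors, starting with $S_0=\emptyset$. Round $t$ has three steps.

\textit{\underline{Deflation step.}} Compute the orthogonal projector $\Pi_t$ onto the orthogonal complement of $\mathrm{span}\{w-w':w,w'\in S_{t-1}\}$.

\textit{\underline{Divide step.}} Draw independent Gaussian matrices $G_1,\dots,G_p\in\R^{m\times d}$, and solve the subproblems $\Pi_tG_1,\dots,\Pi_tG_p$ in parallel.

\textit{\underline{Conquer step.}} Form $S_t$ by adding to $S_{t-1}$ the returned rows outside $\aff S_{t-1}$.

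After round $r$, the algorithm outputs one index for each element of $S_r$.

\begin{thm}\label{thm:upper}
On every $(k,\kappa)$-instance, the algorithm succeeds with probability at least $9/10$ in each of the following cases:
\begin{enumerate}
\item[(i)] $d\ge1$ and $p\ge4k\ln(10k^2)\,e^{16E}$;
\item[(ii)] $d\ge200D$ and $p\ge2k\ln(10k^2)$;
\item[(iii)] $d=1$ and $p\ge k^{(1+\epsilon)a}$, for any fixed $\epsilon>0$ and all $k\ge k_0(\epsilon)$.
\end{enumerate}
\end{thm}

\subsection{The complexity of divide-and-conquer anchoring}

\begin{coro}\label{cor:main}
The following statements hold.
\begin{enumerate}
\item If $\kappa>1$ and $r\kappa^{2/r}=k^{o(1)}$, then $p^*(k,\kappa,r,1)=k^{(1+o(1))\kappa^{2/r}}$.
\item If $d\le cD$, then $cE-\mathcal O(\ln k)\le\ln p^*\le16E+\mathcal O(\ln k)$. If $d\ge200D$, then $p^*=\mathcal O(k\log k)$.
\item Fix $\beta>1$ and allow $k^\beta$ one-dimensional subproblems per round. If $\kappa\to\infty$ and $\ln\kappa=k^{o(1)}$, the optimal number of rounds is $(2+o(1))\ln\kappa/\ln\beta$. If $\kappa=k^k$, then $\Omega_\beta(k)$ rounds are necessary.
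\end{enumerate}
\end{coro}

\begin{proof}
The first two statements combine Theorems~\ref{thm:general}--\ref{thm:upper}. Applying the first with $r=\lceil(2\pm\epsilon)\ln\kappa/\ln\beta\rceil$ gives the optimal number of rounds. If $\kappa=k^k$, then $a=k^{2N}$, so $D\ge N\ln2$ and $E\ge N\ln(a/N)\ge N^2\ln k$. Theorem~\ref{thm:general} then forces $N=\mathcal O_\beta(1)$.
\end{proof}

Since $D\ge\ln(1+N)$, the condition $d\le cD$ holds for $d=1$ whenever $r$ is at most a sufficiently small constant fraction of $k$.

\section{Conclusion}\label{sec:concl}
We have determined how the number of DCA subproblems depends on the rank, the conditioning of the anchors, the number of rounds and the projection dimension. A faster subproblem solver leaves this number unchanged, whereas $r$ rounds replace $\kappa$ by $\kappa^{1/r}$ in the exponent. Two questions remain open. The first is the exact exponent when $d$ is of order $\log k$. The second is whether the exact exponent of Theorem~\ref{thm:sharp} also holds for quantum schemes.

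\newpage
\appendix
The supplementary material has four parts. Section~\ref{app:tools} lists the known inequalities that we use. Sections~\ref{app:general}, \ref{app:sharp} and~\ref{app:upper} prove Theorems~\ref{thm:general}, \ref{thm:sharp} and~\ref{thm:upper}. Each states its lemmas, derives the theorem, and then proves the lemmas.

\section{Gaussian Inequalities}\label{app:tools}
\begin{enumerate}
\item[(G1)] \emph{Tails.} For $x\ge0$, $\frac14e^{-x^2}<\bar\Phi(x)\le\frac12e^{-x^2/2}$. As $x\to\infty$, $\bar\Phi(x)=e^{-(1+o(1))x^2/2}$. For a Gaussian vector $g\in\R^M$, we have $\mathbb E\|g\|\ge\sqrt M-1$, $\mathbb Ee^{\|g\|^2/4}=2^{M/2}$, and $\Pr(\|g\|\le x\sqrt M)\le(\sqrt e\,x)^M$.
\item[(G2)] \emph{Concentration.} A $1$-Lipschitz function of a Gaussian vector exceeds its mean by $x\ge0$ or more with probability at most $e^{-x^2/2}$, and likewise for the lower tail. A Gaussian $M\times d$ matrix has norm at most $\sqrt M+\sqrt d+x$, except with probability $e^{-x^2/2}$.
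\item[(G3)] \emph{\v{S}id\'ak's inequality} \cite{Sid}. Centered jointly Gaussian variables satisfy $\Pr(|Z_i|\le x\ \forall i)\ge\prod_i\Pr(|Z_i|\le x)$.
\item[(G4)] \emph{Gordon's inequality} \cite{Gor}. For a nonempty closed subset $\Omega$ of the unit sphere of $\R^m$, and Gaussian $G\in\R^{m\times d}$, $g\in\R^m$, $g'\in\R^d$,
\[
\mathbb E\min_{v\in\Omega}\|G^\top v\|\ge\mathbb E\|g'\|-\mathbb E\max_{v\in\Omega}\ip vg.
\]
\item[(G5)] \emph{Ehrhard's inequality} \cite{Ehr}. For convex sets $K,K'$ of positive measure and $\theta\in[0,1]$,
\[
\Phi^{-1}\big(\gamma((1-\theta)K+\theta K')\big)\ge(1-\theta)\Phi^{-1}(\gamma(K))+\theta\,\Phi^{-1}(\gamma(K')).
\]
\item[(G6)] \emph{The $\varepsilon$-net theorem} \cite{BEHW}, with the VC dimension $d+1$ of halfspaces bounded by $2d$. Take $M\ge2d$ independent Gaussian vectors in $\R^d$. The probability that some halfspace of measure greater than $\eta$ contains none of them is at most $2(eM/d)^{2d}2^{-\eta M/2}$.
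\end{enumerate}

\section{The General Lower Bound (Proof of Theorem \ref{thm:general})}\label{app:general}

The following lemma bounds the probability that one level fails to hide a smaller anchor.

\begin{lem}\label{lem:shield}
There is an absolute constant $c_1\in(0,1/2]$ with the following property. Let $a\ge1$, $s\ge\sqrt a$ and $0\le\sigma\le s\sqrt{2/a}$. Let $x_1,\dots,x_M,y_1,\dots,y_M,z$ be independent Gaussian vectors in $\R^d$, where $d\le c_1D(M,a)$. Then
\[
\Pr\big(\sigma z\notin\conv\{y_i\pm sx_i:i\in[M]\}\big)\le4e^{-c_1E(M,a)}.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Set $c=c_1/8$ and $q=4e^{-cE}$, and suppose that $p\le e^{cE}/(64k^3)$. Since $1\le d\le cD\le cN$, we have $N\ge16$. Hence $M:=\lfloor k/(2r+2)\rfloor\ge N/8$, which gives $D(M,a)\ge D/8$ and $E(M,a)\ge E/8$. Lemma~\ref{lem:shield} thus applies with this $M$, and its bound is at most $q$.

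\textit{\underline{The instance.}} Split $[k]$ into consecutive intervals $L_0,\dots,L_r$, the levels, with $|L_j|=2M$ for $j\ge1$. Choose $M$ disjoint pairs in each level, and let $s_j=\kappa^{1-j/r}$. If $i\in L_j$ is paired with $i'$, put
\[
v_i=\frac{e_i+e_{i'}}2+s_j\,\frac{e_i-e_{i'}}2 .
\]
For unpaired $i\in L_0$, put $v_i=e_i$. The matrix with rows $v_i$ is symmetric, fixes $\mathbf 1$, and has all eigenvalues in $[1,\kappa]$. Let $\bar e=\mathbf 1/k$, and let $U$ be a uniformly random orthogonal matrix subject to $U\mathbf 1=\mathbf 1$. Define the anchors and the filler rows by
\[
w_i=\bar e+\frac{U(v_i-\bar e)}{k\kappa},\qquad f_i=\bar e+\frac{e_i-\bar e}{2k^2\kappa}.
\]
The matrix $X$ consists of $k$ consecutive blocks of $n/k$ rows. Block $i$ contains $w_i$ at an independent uniform position, and $f_i$ in all other positions.

Since $\|e_i-\bar e\|\le\|v_i-\bar e\|\le\kappa$, all rows are nonnegative and sum to one. The fillers have a common norm, and $\|f_i\|^2\le\|w_i\|^2\le2/k\le2\|f_i\|^2$. The value of $\|X\|_F$ is not random. The anchors are linearly independent and have centered condition number at most $\kappa$.

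As $s_j\ge1$, the hull of the $v_i$ contains the standard simplex. It therefore contains the ball of radius $1/k$ about $\bar e$ in their hyperplane, so every filler lies in the relative interior of $\conv\{w_i\}$. Thus $X$ is a $(k,\kappa)$-instance. The matrix with rows $f_1,\dots,f_k$ has smallest singular value $1/(2k^2\kappa)$, and hence
\[
\frac{\|X\|_F}{\sigma_{\min}(X)}\le2k^2\kappa\sqrt{\frac{2n/k}{n/k-1}}\le4k^2\kappa .
\]

\textit{\underline{One subproblem.}} For $0\le t\le r$, let $X^{(t)}$ be $X$ with every anchor of level at least $t$ replaced by its filler. For $t\ge1$, call $B$ \emph{$t$-bad} if some anchor $w_i$ of level at least $t$ satisfies
\begin{equation}\label{eq:escape}
B^\top w_i\notin\conv\{B^\top w_l:l\in L_{t-1}\}.
\end{equation}
If $B$ is not $t$-bad, the solver gives the same answer on $X$ and $X^{(t)}$. Indeed, both projected polytopes equal the hull of the images of the anchors of levels below $t$. If this hull is a point, the answer is the first row, which the two matrices share. Otherwise no filler maps to a vertex, because fillers map to the relative interior. The first row mapped to any vertex is then an anchor of level below $t$.

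We claim that, for every $B$ determined by $X^{(t-1)}$ and independent random bits,
\begin{equation}\label{eq:bad}
\Pr\big(B\text{ is $t$-bad}\mid X^{(t-1)}\big)\le kq.
\end{equation}
Let $I=L_{t-1}\cup\dots\cup L_r$, and let $H$ be the space of vectors supported on $I$ whose coordinates sum to zero. Condition on the random bits, on all positions, and on $Ue_l$ for $l\notin I$. This determines $X^{(t-1)}$ and $B$, and leaves $U|_H$ a uniformly random isometry onto a fixed subspace. So the kernel of $B^\top U|_H$ is a uniformly random subspace of $H$ of some fixed codimension $d'\le d$.

Event (\ref{eq:escape}) says that this kernel misses the set $v_i-\conv\{v_l:l\in L_{t-1}\}\subset H$. For a Gaussian $G\in\R^{d\times k}$, the kernel in $H$ of the first $d'$ rows has the same law, and it contains $\ker G\cap H$. Therefore (\ref{eq:escape}) has probability at most
\[
\Pr\big(Gv_i\notin\conv\{Gv_l:l\in L_{t-1}\}\big).
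\]
The map $\sqrt2\,G$ sends the $M$ pairs of $L_{t-1}$ to points $y_l\pm s_{t-1}x_l$. It sends $v_i$, where $i\in L_j$, to $(1+s_j^2)^{1/2}z$. Here all $x_l,y_l,z$ are independent Gaussian vectors. Since $1\le s_j\le s_{t-1}/\sqrt a$, Lemma~\ref{lem:shield} bounds the probability by $q$. A union bound over $i$ proves (\ref{eq:bad}).

\textit{\underline{Classical schemes.}} Suppose the scheme uses $T\le n/(2k)-1$ sampling operations. Define an ideal run in which the subproblems of round $t$ are answered from $X^{(t)}$. Sampling operations made after exactly $t$ rounds are also answered from $X^{(t)}$, with two exceptions: $\|X\|_F$ is reported correctly, and row indices are sampled uniformly.

In the ideal run, the subproblems of round $t$ depend only on $X^{(t-1)}$ and independent randomness. By (\ref{eq:bad}), the probability that any subproblem is bad for its round is at most $rpkq\le1/16$. An operation that names a row hits a currently replaced anchor with probability at most $k/n$, because the position of that anchor is independent of the run so far. True row sampling gives each index probability at least $1/(n+k)$, so it can be coupled to uniform sampling with failure probability at most $k/n$.

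Outside these events, the real and ideal runs agree. A correct output has exactly one index in each block, and the ideal output is independent of the position of $w_k$. The real run therefore succeeds with probability at most $1/16+(T+1)k/n<2/3$.

\textit{\underline{Quantum schemes.}} Defer all measurements. Let $O$ and $O_t$ be the solver unitaries for $X$ and $X^{(t)}$. The ideal run uses $O_t$ in round $t$, so its state $\psi_t$ before that round depends only on $X^{(t-1)}$. The final real and ideal states are at distance at most
\[
\sum_{t=1}^r\big\|(O^{\otimes p}-O_t^{\otimes p})\psi_t\big\|.
\]
The two unitaries agree on basis states that contain no $t$-bad query. By (\ref{eq:bad}), the expected squared norm of $\psi_t$ on the other basis states is at most $pkq$. The expected distance is thus at most $2r\sqrt{pkq}\le1/2$. Trace distance is at most this distance, so the success probability is at most $1/2+k/n<2/3$.
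\end{proof}

\subsection{Proof of Lemma \ref{lem:shield}}
\begin{proof}
Write $D'=D(M,a)$ and $\ell=\ln(a/M)$. Note that $d\le c_1M\le M/2$.

\textit{\underline{The case $\ell\le50$.}} Put $u=M/a$, $\tau^2=\frac12\ln(1+u)$ and $\eta=\frac14(1+u)^{-1/2}$. By (G1), $\bar\Phi(\tau)>\eta$. The vectors $\zeta_i=(y_i+sx_i)/\sqrt{1+s^2}$ are independent and Gaussian. If they meet every halfspace of measure greater than $\eta$, their hull contains the centered ball of radius $\tau$. The hull in the lemma then contains the centered ball of radius $s\tau$.

From $\ln(1+u)\le4((1+u)^{1/4}-1)\le4u(1+u)^{-3/4}$, we get
\[
D'/M\le4(1+u)^{-3/4}\le16\eta .
\]
Since $\ln(e/x)\le3x^{-1/3}$ on $(0,1]$, it follows that
\[
2d\ln(eM/d)\le6M(d/M)^{2/3}\le24(4c_1)^{2/3}\eta M.
\]
For small $c_1$, (G6) therefore shows that the hull contains this ball, except with probability at most $2e^{-\eta M/4}\le2e^{-D'/64}$. Also, by (G1) and for small $c_1$,
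\[
\Pr(\sigma\|z\|>s\tau)\le\Pr(\|z\|^2>D'/4)\le2^{d/2}e^{-D'/16}\le e^{-D'/64}.
\]
The total is at most $3e^{-D'/64}$. By (\ref{eq:DE}) and $\ell\le50$, $E(M,a)$ is at most an absolute constant times $D'$. This proves the first case.

\textit{\underline{The case $\ell>50$.}} Let $P$ and $Q$ be the $M\times d$ matrices with rows $x_i$ and $y_i$. By (G2), all of $\|z\|$, $\|P\|$ and $\|Q\|$ are at most $3\sqrt{M\ell}$, except with probability $3e^{-M\ell/2}$. Assume these bounds. If $\sigma z$ is outside the hull, some unit vector $\theta$ satisfies $s|\ip{x_i}\theta|+\ip{y_i}\theta<\sigma\ip z\theta$ for all $i$. Hence
\[
\|P\theta\|\le\frac{\sqrt{2M}\,\|z\|+\|Q\|}{\sqrt a}\le8\sqrt{M\ell}\,e^{-\ell/2}.
\]
Fix in advance an $e^{-\ell/2}$-net of the unit sphere with at most $(3e^{\ell/2})^d$ points. One of its points $\theta'$ must satisfy $\|P\theta'\|\le11\sqrt{M\ell}\,e^{-\ell/2}$. By (G1), the unconditional probability that such a net point exists is at most
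\[
(3e^{\ell/2})^{M/2}\big(11\sqrt{e\ell}\,e^{-\ell/2}\big)^M=\big(11\sqrt{3e\ell}\,e^{-\ell/4}\big)^M\le e^{-M\ell/8}.
\]
The total is at most $4e^{-M\ell/8}$, and $E(M,a)\le M(\ell+2)\le2M\ell$.
\end{proof}

\section{The Exact Exponent (Proof of Theorem \ref{thm:sharp})}\label{app:sharp}

The union bound over anchors in (\ref{eq:bad}) loses a factor of $k$. To avoid it, we let the scheme find some anchors early. The remaining anchors are then Gaussian vectors conditioned on a convex set that the scheme influences. This conditioning can shrink a level in a chosen direction. The next lemma shows that it shrinks the smaller levels accordingly.

\begin{lem}\label{lem:tail}
Let $C\subset\R^m$ be convex with $\gamma(C)\ge3/4$, let $b$ be a unit vector, and put $K_x=C\cap\{g:\ip gb\ge x\}$. If $\gamma(K_x)=\eta\in(0,1/4)$ and $\lambda\ge1$, then $x>0$ and
\[
\gamma(K_{\lambda x})\le\Phi\big(\lambda\Phi^{-1}(\eta)+\lambda\big).
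\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix $\epsilon\in(0,1)$, and suppose that $p\le k^{(1-\epsilon)a}$. Choose $\lambda\ge1$ with $(1-\epsilon/2)a\le\lambda^2<a$. Define
\[
\eta=\frac{ra(\ln k)^2}{k}=k^{-1+o(1)},\qquad q=\Phi\big(\lambda\Phi^{-1}(\eta)+\lambda\big).
\]
By (G1), $\Phi^{-1}(\eta)=-(1+o(1))\sqrt{2\ln k}$ and $q\le k^{-(1-o(1))\lambda^2}$. Thus $pq\le k^{-\epsilon/3}$ for large $k$, and
\begin{equation}\label{eq:small}
r^2pq=o(1).
\end{equation}

\textit{\underline{The instance.}} Split $[k]$ into consecutive levels $L_0,\dots,L_r$, each of size at least $M=\lfloor k/(r+1)\rfloor\ge k/(4r)$. Draw independent Gaussian vectors $g_1,\dots,g_k\in\R^m$, and let $w_i=\lambda^{r-j}g_i$ for $i\in L_j$. The data matrix has $k$ blocks of ten rows. Block $i$ contains $w_i$ at an independent uniform position, and copies of $w_1$ elsewhere. In particular, the first row is $w_1$.

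As $m\to\infty$, the Gram matrix of the $g_i/\sqrt m$ tends to the identity in probability. Since $\lambda^r<\kappa$, we can fix $m$ so that, with probability at least $0.99$, the $w_i$ are linearly independent with condition number at most $\kappa$. Now apply the map $w\mapsto(\mathbf 1+\delta w,\mathbf 1-\delta w)/(2m)$ to every row. For a small enough fixed $\delta>0$, the result is a $(k,\kappa)$-instance with probability at least $0.98$. This map is a known affine similarity, so we may work in the original coordinates.

Fix the random bits of the scheme. Each subproblem consists of two probes, which maximize $\ip\cdot b$ and $\ip\cdot{-b}$. A zero probe returns the first row. We scale all other probes to unit length.

\textit{\underline{The ideal run.}} We maintain a convex set $C_t$ and a set $H_t$ of hidden indices, starting from $C_0=\R^m$ and $H_0=[k]$. In round $t$, for each nonzero probe $b$, choose the least $x_b$ with
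\[
\gamma\big(C_{t-1}\cap\{g:\ip gb\ge x_b\}\big)=\eta.
\]
Then set
\begin{align*}
C_t&=C_{t-1}\cap\bigcap_b\{g:\ip gb<\lambda x_b\},\\
H_t&=\{i\in H_{t-1}:\ i\text{ has level at least }t\text{ and }g_i\in C_t\}.
\end{align*}
Reveal the set $H_{t-1}\setminus H_t$, with the vectors and positions of these anchors. Answer the probes using the anchors revealed so far. Note that $w_1$ is revealed in round one.

By induction and Lemma~\ref{lem:tail}, each $x_b$ exists and is positive, and
\[
\gamma(C_{t-1}\setminus C_t)\le2pq,\qquad\gamma(C_t)\ge1-2tpq\ge3/4
\]
for large $k$. The set $C_t$ is determined before anything is revealed in round $t$. The only information released about an index $i\in H_t$ is that $g_i\in C_t$. So, given everything revealed through round $t$, the vectors $g_i$ with $i\in H_t$ are independent with law $\gamma(\cdot\mid C_t)$. Their positions are still independent and uniform.

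\textit{\underline{Most anchors stay hidden until their round.}} In round $t$, a hidden anchor of level at least $t$ is revealed with conditional probability at most $2pq/(3/4)\le3pq$. The expected total number of such early reveals is at most $3rkpq$. By Markov's inequality and (\ref{eq:small}), their number exceeds $M/2$ with probability at most $24r^2pq=o(1)$. Otherwise,
\begin{equation}\label{eq:hidden}
|H_t\cap L_t|\ge M/2\qquad\text{for all }0\le t\le r.
\end{equation}

\textit{\underline{The ideal answers are correct.}} Consider a nonzero probe $b$ in round $t$. Suppose that some $i\in H_{t-1}\cap L_{t-1}$ has $\ip{g_i}b\ge x_b$. This anchor is revealed in round $t$, and every $l\in H_t$ of level $j\ge t$ satisfies
\[
\ip{w_l}b<\lambda^{r-j+1}x_b\le\lambda^{r-t+1}x_b\le\ip{w_i}b.
\]
So no hidden anchor is a maximizer, and the ideal answer equals the real one.

Given the past, each $i\in H_{t-1}\cap L_{t-1}$ has $\ip{g_i}b\ge x_b$ independently with probability at least $\eta$. Hence the probability that some round $t$ starts with $|H_{t-1}\cap L_{t-1}|\ge M/2$ and contains a probe with no such $i$ is at most
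\[
2rp\,e^{-\eta M/2}\le2r\,k^a\,e^{-a(\ln k)^2/8}=o(1).
\]

With probability $1-o(1)$, then, the two runs agree and (\ref{eq:hidden}) holds, so that $H_r\ne\emptyset$. A correct output needs an index in each of the blocks $2,\dots,k$, and so has at most two indices in any block. The position of the first anchor in $H_r$ is uniform given the ideal run. The scheme thus succeeds with probability at most $1/5+o(1)$, which is less than $0.98\cdot2/3$. Therefore $p^*>k^{(1-\epsilon)a}$ for large $k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tail}}
\begin{proof}
We have $\gamma(K_0)\ge1/4>\eta$, so $x>0$. We may assume that $\gamma(K_{\lambda x})>0$. Convexity of $C$ gives $(1-1/\lambda)K_0+(1/\lambda)K_{\lambda x}\subset K_x$. Since $\Phi^{-1}(1/4)>-1$, (G5) yields
\[
\Phi^{-1}(\eta)\ge-1+\frac1\lambda\,\Phi^{-1}(\gamma(K_{\lambda x})).\qedhere
\]
\end{proof}

\section{The Correctness of the Algorithm (Proof of Theorem \ref{thm:upper})}\label{app:upper}

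For parts (i) and (ii), we show that every round finds many anchors or greatly reduces the distance to the remaining ones. The first lemma quantifies this trade-off, and the second averages it over the rounds.

\begin{lem}\label{lem:expose}
Let $Z\subset\R^m$ consist of $N'\ge1$ points. Suppose that $x$ and all points of $Z$ have norm at most $R$, and that $\dist(x,\aff Z)=R/\sqrt{a'}>0$. For Gaussian $g\in\R^m$ and $G\in\R^{m\times d}$:
\begin{enumerate}
\item[(a)] $\Pr\big(\ip xg>\max_{z\in Z}\ip zg\big)\ge\frac14e^{-8E(N',a')}$;
\item[(b)] if $d\ge\min\{N',\,32E(N',a')+24\}$, then $\Pr(G^\top x\notin\conv G^\top Z)\ge1/2$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:average}
If $E(N_t,a_t)>L>0$ for all $t\in[r]$, then $E\big(\frac1r\sum_tN_t,\ (\prod_ta_t)^{1/r}\big)>L$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Rescale so that $1\le\|\sum_iy_iw_i\|\le\kappa$ for all unit $y\perp\mathbf 1$. In round $t$, put $x_i=\Pi_t(w_i-o)$, where $o$ is the centroid of the anchors if $t=1$ and a point of $S_{t-1}$ otherwise.

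Assume inductively that $S_{t-1}$ consists of anchors. The known anchors have $x_i=0$. The others give distinct points, which are nonzero if $t\ge2$. Almost surely, a Gaussian projection keeps distinct $x_i$ distinct. A row mapped to a vertex is a convex combination of anchors mapped to that vertex, so it is either a new anchor or a point of $\conv S_{t-1}$. Thus the algorithm adds exactly the new anchors that are mapped to a vertex in some subproblem.

Let $R_0=\kappa$, and let $R_t=\max_i\dist(w_i,\aff S_t)$ for $t\ge1$. Let $Z_t=\{x_i:w_i\in S_t\}$ and $N_t=|Z_t|$. In round $t$, we have
\begin{equation}\label{eq:round}
\|x_i\|\le R_{t-1},\qquad\max_i\dist(x_i,\aff Z_t)=R_t,\qquad N_t\le|S_t|-|S_{t-1}|+1.
\end{equation}
If $w_i\notin S_t$, its difference from any point of $\aff S_t$ is $\sum_ly_lw_l$ with $y\perp\mathbf 1$ and $y_i=1$. Hence $R_t\ge1$ as long as an anchor is missing.

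\textit{\underline{Parts (i) and (ii).}} Set $\theta=\frac14e^{-16E}$ in case (i) and $\theta=\frac12$ in case (ii). In both cases $p\ge(k/\theta)\ln(10k^2)$. Given the earlier rounds, let $\pi_i$ be the probability that one subproblem of round $t$ maps $w_i$ to a vertex. Except with probability $ke^{-p\theta/k}\le1/(10k)$, every anchor with $\pi_i\ge\theta/k$ belongs to $S_t$. With probability at least $9/10$, therefore,
\begin{equation}\label{eq:mass}
\sum_{w_i\notin S_t}\pi_i<\theta\qquad\text{in every round }t.
\end{equation}

Suppose that (\ref{eq:mass}) holds and an anchor is missing at the end. Put $a_t=(R_{t-1}/R_t)^2$. The arithmetic mean of the $N_t$ is at most $(k+r)/r\le2N$. The geometric mean of the $a_t$ is $(\kappa/R_r)^{2/r}\le a$. Since $E(2N,a)\le2E$, Lemma~\ref{lem:average} gives
\begin{equation}\label{eq:some}
\min_tN_t\le2N,\qquad\min_tE(N_t,a_t)\le2E.
\end{equation}
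In round $t$, let $x$ attain the maximum in (\ref{eq:round}), and draw a fresh Gaussian matrix $G$. If $G^\top x\notin\conv G^\top Z_t$, some anchor outside $S_t$ is mapped to a vertex. By (\ref{eq:mass}), this has probability less than $\theta$.

In case (i), Lemma~\ref{lem:expose}(a) for the first column of $G$ gives $E(N_t,a_t)>2E$ for all $t$. This contradicts (\ref{eq:some}).

In case (ii), Lemma~\ref{lem:expose}(b) and (\ref{eq:some}) give $d<\min\{2N,64E+24\}$. By (\ref{eq:DE}), we have $2N\le3D$ if $a\ge N$, and $64E+24\le195D$ if $a\le N$. This contradicts $d\ge200D$.

\textit{\underline{Part (iii).}} Choose $\epsilon'>0$ with $(1+2\epsilon')^2<1+\epsilon$. Define
\[
\mu=(1+\epsilon')\sqrt a,\qquad\nu=(1+2\epsilon')\sqrt a,\qquad\delta=\frac1\mu-\frac1\nu,\qquad\Lambda=\sqrt{2\ln(4k)}.
\]
It suffices to show that each round achieves $R_t\le R_{t-1}/\mu$ with probability at least $1-1/(10r)$, because then $R_r\le\kappa/\mu^r<1$.

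Fix a round with $R=R_{t-1}>0$, and examine its subproblems one at a time. Let $Z$ be the set of points $x_i$ whose anchors are known so far. It is nonempty after the first subproblem. Fix $j\in[k]$ and let $\rho=\dist(x_j,\aff Z)\le2R$.

Suppose that $\rho>R/\mu$. Let $y$ be the point of $\aff Z$ nearest to $x_j$, and put $u=(x_j-y)/\rho$ and $h_i=\ip{x_i-y}u$. Write the next Gaussian vector as $g=\xi u+g'$, where $g'\perp u$ is independent of $\xi$. By (G1), with probability at least $\bar\Phi(\nu\Lambda)/4$,
\[
\xi\ge\nu\Lambda,\qquad\ip{x_j}{g'}\ge0,\qquad\max_i\ip{x_i}{g'}\le R\Lambda.
\]
On this event, the maximizer $x_l$ of $\ip\cdot g$ satisfies $\xi h_l+R\Lambda\ge\xi\rho$. Hence $h_l\ge\rho-R/\nu\ge\delta R$. In particular $x_l\notin Z$, and it is added to $Z$. Since $\|x_l-y\|\le4R$, the squared distance from $x_j$ to the line through $y$ and $x_l$ is
\[
\rho^2\Big(1-\frac{h_l^2}{\|x_l-y\|^2}\Big)\le\rho^2\Big(1-\frac{\delta^2}{16}\Big).
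\]
So $J=\lceil16\delta^{-2}\ln(4\mu^2)\rceil$ such events force $\rho\le R/\mu$.

After the first subproblem, take $J$ batches of $\lceil4\ln(10rkJ)/\bar\Phi(\nu\Lambda)\rceil$ subproblems. The probability that a given batch contains no such event and ends with $\rho>R/\mu$ is at most $1/(10rkJ)$. A union bound over the batches and over $j$ gives the claim for this round. Finally, $\ln J=\mathcal O_\epsilon(a)$. By (G1), the number of subproblems used is $k^{(1+o(1))\nu^2}$, uniformly in $a\ge1$ and $r\le k$. This is at most $k^{(1+\epsilon)a}$ for large $k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:expose}}
\begin{proof}
(a) Let $y$ be the point of $\aff Z$ nearest to $x$, and write $x-y=(R/\sqrt{a'})u$. The vectors $z-y$ for $z\in Z$ are orthogonal to $u$, and $\|z-y\|\le\|z-x\|\le2R$. Put $\tau^2=2\ln(1+N'/a')$. The two events
\[
\ip ug>2\tau\sqrt{a'}\qquad\text{and}\qquad\max_{z\in Z}|\ip{z-y}g|\le2R\tau
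\]
are independent, and together they imply the event in (a). By (G1) and (G3), their joint probability is at least
\[
\tfrac14e^{-4\tau^2a'}\big(1-e^{-\tau^2/2}\big)^{N'}=\tfrac14e^{-8D(N',a')-D(a',N')}\ge\tfrac14e^{-8E(N',a')}.
\]

(b) If $d\ge N'$, then $G^\top$ is almost surely injective on $\mathrm{span}(Z-x)$, and the claim follows. Now suppose that $d\ge32E(N',a')+24$. Let $\Omega$ be the set of unit vectors in the cone generated by $Z-x$. If $G^\top x\in\conv G^\top Z$, then $\min_{v\in\Omega}\|G^\top v\|=0$.

The function $\max_{v\in\Omega}\ip vg$ is $1$-Lipschitz, has mean $\omega\ge0$, and is nonpositive on the event in (a). By (G2), $e^{-\omega^2/2}\ge\frac14e^{-8E(N',a')}$, so $\omega^2\le16E(N',a')+3$. Hence $d\ge2\omega^2+18\ge(\omega+3)^2$. By (G4) and (G1),
\[
\mathbb E\min_{v\in\Omega}\|G^\top v\|\ge\sqrt d-1-\omega\ge2.
\]
This minimum is a $1$-Lipschitz function of $G$, so it vanishes with probability at most $e^{-2}<1/2$.
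\end{proof}

\subsection{Proof of Lemma \ref{lem:average}}
\begin{proof}
For each $x>0$ there is a unique $\varphi(x)$ with $E(x,e^{\varphi(x)})=L$, and $\varphi$ is decreasing. The hypothesis says that $\ln a_t>\varphi(N_t)$. By Jensen's inequality, it suffices to show that $\varphi$ is convex.

Let $u=e^{\varphi(x)}/x$, which decreases with $x$. The partial derivatives of $E(x,y)$ are $\ln(1+y/x)$ and $\ln(1+x/y)$. Implicit differentiation gives
\[
-L\varphi'(x)=\ln(1+u)+\chi(u),\qquad\chi(u)=\frac{\ln^2(1+u)}{u\ln(1+1/u)}.
\]
Using $\ln(1+v)\le v$, we obtain
\[
\frac{u\chi'(u)}{\chi(u)}=\frac{2u}{(1+u)\ln(1+u)}-1+\frac1{(1+u)\ln(1+1/u)}\ge\frac2{1+u}-1+\frac u{1+u}>0.
\]
Thus $-\varphi'$ increases with $u$, and so $\varphi'$ increases with $x$.
\end{proof}

\end{document}
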